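# From the Last Bits of the Optimum to an Assignment in Random MAX-3SAT

Claude

*Autonomous unpublished manuscript*

**Abstract.** We reduce the construction of assignments for random MAX-3SAT to the computation of the optimum value. Let the formula have $n$ variables and $m\approx\rho n$ clauses, with $\rho$ a large constant. If the parity of the optimum can be predicted in polynomial time with probability 0.51, then approximation ratio $1+O(1/\rho)$ can be achieved in polynomial time. To obtain a fraction $1-\varepsilon$ of the optimal gain over $7m/8$, it suffices to guess the optimum with probability $C_\varepsilon\ln^2\rho/\sqrt\rho$, or to estimate it within $c_\varepsilon\sqrt\rho$ with probability 3/4. For $m\gg n^3\ln^2 n$, computing the parity with high probability is equivalent to finding an optimal assignment with high probability.

## 1 Introduction

The optimum of random MAX-3SAT has been studied both as an approximation problem and as a ground state energy, cf. [CGHS04, FK07, BGT13, JMSS23]. Fernandez de la Vega and Karpinski [FK07] obtained ratio 1.0957 at every fixed density, below the worst case bound 8/7 of Håstad [H01]. They distinguished algorithms which return an assignment from *value* algorithms, which return only a number. For fixed density and fixed ratio the second task has since become trivial. The optimum divided by $n$ converges to a constant [BGT13], which Panchenko has recently identified [P26]. A value algorithm based on this fact never reads the clauses.

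We ask how good a value algorithm must be before an assignment can be extracted from it. In the worst case one fixes the variables one by one and queries the value each time. This fails on random instances, because the queries are no longer random formulas. The general average case reduction of search to decision [BCGL92] changes the problem, and reductions such as [A13] need a planted solution. The hardness result of [GK21] concerns the exact partition function of a spin glass. We know of no earlier reduction for the optimum of an unplanted random formula.

We prove that at large density $\rho$ the *last bit* of the optimum is enough. Predicting it with probability 0.51 yields an assignment within $O(n)$ clauses of the optimum, with a constant independent of $\rho$. For comparison, the optimum exceeds $7m/8$ by order $n\sqrt\rho$ [CGHS04]. The message passing algorithms for random constraint problems of large density [EMS23, CHM23] are analysed only up to $o(n\sqrt\rho)$, and we know of no polynomial time algorithm with loss $O(n)$. Our results are reductions. They give neither such an algorithm nor an unconditional lower bound.

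The proof starts from the first moment bound which [FK07] use at high density. We show that it forces an optimal assignment to stay nearly optimal when a few clauses are redrawn. The optimum then behaves like a sum over the redrawn clauses, and a value algorithm gives noisy access to an encoding of the assignment.

## 2 Value Algorithms on Random Instances

We use the model of [FK07]. Let $\mathcal C$ be the set of the $8n^3$ ordered triples of literals on $n$ variables. An R3SAT formula $F$ is a sequence of $m$ independent uniform clauses from $\mathcal C$. Unless stated otherwise, $\rho$ is fixed, $m=\lceil\rho n\rceil$ and $n\to\infty$.

An assignment $X$ satisfies $m_X(F)$ clauses, and $m(F)=\max_X m_X(F)$. The *gain* of $X$ is $m_X(F)-7m/8$. We put $v_X(C)=1$ if $X$ falsifies the clause $C$, and $v_X(C)=0$ otherwise.

Let $X_F$ be the lexicographically first optimal assignment. It does not depend on the order of the clauses. The *backbone* $B(F)$ is the set of literals which are false under every optimal assignment.

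Algorithms may be randomized, and probabilities refer to both the formula and the coins. Let $A$ be a polynomial time algorithm with integer output. For an integer $Q\ge2$ and $\gamma>0$, we call $A$ a *$(Q,\gamma)$-predictor* if, for all large $n$,
$$\Pr\big(A(F)\equiv m(F) \bmod Q\big)\ge 1/Q+\gamma .$$
For an integer $\Delta\ge1$, we call $A$ a *$\Delta$-estimator* if, for all large $n$,
$$\Pr\big(|A(F)-m(F)|\le\Delta\big)\ge 3/4 .$$
Here $Q,\gamma,\Delta$ may depend on $\rho$ but not on $n$. "With high probability" (w.h.p.) means with probability tending to 1.

## 3 Main Results

**Theorem 1.** *Fix $\rho\ge2$. Suppose that at density $\rho$ either*

*(i) there is a $(Q,\gamma)$-predictor, and put $\beta=610\ln^2(2e/\gamma)/(\gamma\sqrt\rho)$; or*

*(ii) there is a $\Delta$-estimator, and put $\beta=5600\,\Delta/\sqrt\rho$.*

*Then the following can be computed from $F$ in polynomial time.*

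*(a) A list of boundedly many assignments which, with probability bounded away from zero, contains one at Hamming distance at most $\beta n$ from an optimal assignment.*

*(b) An assignment $X$ such that w.h.p.*
$$m(F)-m_X(F)\le 8n+\min\{24\beta^2m,\ 3\sqrt{\beta mn}\}.$$

The reduction makes $O(n^5)$ calls to the value algorithm. The constant factors in the running time and list size depend on the parameters and are very large. We have not optimized the numerical constants, and the theorem is informative only for large $\rho$.

**Corollary.** *1. There is an absolute constant $C$ such that, for every sufficiently large $\rho$, a $(2,0.01)$-predictor yields a polynomial time algorithm with $m(F)/m_X(F)\le1+C/\rho$ w.h.p.*

*2. For every $\varepsilon>0$ there is a $c>0$ such that, for every sufficiently large $\rho$, each of the following yields a polynomial time algorithm achieving w.h.p. a fraction $1-\varepsilon$ of the optimal gain:*

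- *a $(Q,\gamma)$-predictor with $\gamma\ge\ln^2\rho/(c\sqrt\rho)$;*
- *a polynomial time algorithm which outputs $m(F)$ with probability at least $\ln^2\rho/(c\sqrt\rho)$;*
- *a $\Delta$-estimator with $\Delta\le c\sqrt\rho$.*

**Proof.** In part 1 we have $\beta^2m=O(n)$, and $m(F)\ge m/2$ always holds.

For part 2, an algorithm which is exact with probability $\delta$ is a $(\lceil2/\delta\rceil,\delta/2)$-predictor. In all three cases, therefore, $\beta\le5600c$ for large $\rho$. The optimal gain is w.h.p. at least $c_0\sqrt{mn}$ for an absolute constant $c_0>0$ and all large $\rho$ (see [CGHS04]; the majority assignment of [FK07] already achieves this). Now take $c$ small and $\rho$ large in (b). □

The next two results concern other densities.

**Theorem 2.** *Let $n,m$ be arbitrary and $0<\eta\le1$. Suppose that $A$ gives the parity of the optimum of R3SAT formulas with $m+1$ clauses with error probability at most $\eta$. Then, for $F$ with $m$ clauses, $8n^3$ calls to $A$ produce a set $B'$ of literals with*
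$$E|B'\triangle B(F)|\le9\eta^{1/3}n.$$
*For every fixed $\rho$ above the satisfiability threshold, $E|B(F)|=\Omega(n)$.*

**Theorem 3.** *Let $\rho=m/n$ and $\gamma$ depend on $n$. If a polynomial time algorithm gives the parity of $m(F)$ with probability at least $1/2+\gamma$, then a polynomial time algorithm finds an optimal assignment with probability at least*
$$2\gamma-O\big(n\ln n/\sqrt\rho+1/n\big).$$
*In particular, if $m/(n^3\ln^2n)\to\infty$, then the parity can be computed w.h.p. in polynomial time if and only if an optimal assignment can.*

Theorem 1 is proved in Sections 4 and 5, and Theorems 2 and 3 in Section 6.

## 4 A List Decoding Algorithm for R3SAT

For $K\le m$ and $G=(G_1,\dots,G_K)\in\mathcal C^K$, let $F[G]$ be $F$ with its first $K$ clauses replaced by $G$. If $G$ is uniform and independent of $F$, then $F[G]$ is again an R3SAT formula. All queries in this section have this form.

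### 4.1 An Optimal Assignment is Stable

The next lemma is a form of the identity between generalization error and average stability in learning theory, cf. [BE02].

**Lemma 1.** *The nonnegative random variable $R=m(F[G])-m_{X_F}(F[G])$ satisfies $ER\le K/\sqrt\rho$.*

**Proof.** Put $\mu=Em(F)/m$. By symmetry, $X_F$ satisfies each clause of $F$ with probability $\mu$. It satisfies each clause of $G$ with probability $7/8$. Hence
$$ER=m\mu-\big((m-K)\mu+7K/8\big)=K(\mu-7/8).$$

For fixed $X$, Hoeffding's lemma [H63] gives $E\exp\big(t(m_X(F)-7m/8)\big)\le\exp(t^2m/8)$. Summing over $X$ and using Jensen's inequality, we get
$$m(\mu-7/8)\le (n\ln2)/t+tm/8\qquad(t>0).$$
With $t=\sqrt{n/m}$ the right side is below $\sqrt{mn}$. Thus $\mu-7/8\le1/\sqrt\rho$. □

Fix $\theta\in(0,\pi]$. We draw the coins $\omega$ of $A$ once and use them in all calls. Given $F$ and $\omega$, define
$$\Phi(G)=e^{-i\theta A_\omega(F[G])},\qquad 
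\Gamma(F,\omega)=\Big|E_G\,\Phi(G)\prod_{r=1}^Ke^{-i\theta v_{X_F}(G_r)}\Big| .$$
We have $m(F[G])=b-\sum_r v_{X_F}(G_r)+R$, where $b$ depends only on $F$. Since $|e^{i\theta R}-1|\le\theta R$, Lemma 1 gives
$$E\,\Gamma\ \ge\ \big|E\,e^{i\theta(m(F)-A(F))}\big|-\theta K/\sqrt\rho. \tag{1}$$

### 4.2 Decoding a Sum

For $\theta=\pi$, recovering $v_{X_F}$ from $\Phi$ is the list decoding form of Yao's XOR lemma [T03, IJKW10]. We also need small $\theta$. Our proof uses the energy increment argument of weak regularity lemmas, cf. [FrK99, TTV09].

A *random line* of $\Phi$ is the function on $\mathcal C$ obtained by leaving one uniformly chosen argument free and fixing the others independently and uniformly. Given several lines, we put two clauses in the same *class* if each line takes the same value on both.

**Lemma 2.** *Let $\Phi:\mathcal C^K\to\mathbb C$ with $|\Phi|\le1$, let $v:\mathcal C\to\{0,1\}$, and suppose that*
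$$\Big|E_G\,\Phi(G)\prod_r e^{-i\theta v(G_r)}\Big|\ge h>0 .$$
*Take $N=\lceil(4K/h)^2\rceil$ independent random lines. With probability at least 1/2, the indicator $w$ of some union of classes satisfies*
$$\Pr_C\big(w(C)\ne v(C)\big)\le\frac{\pi^2\ln(2/h)}{K\theta^2}.$$

**Proof.** Put $\chi=e^{-i\theta v}$ and call the lines $\varphi_1,\dots,\varphi_N$. Let $\chi_t$ be the average of $\chi$ over the classes defined by the first $t$ lines. The differences $\chi_{t+1}-\chi_t$ are orthogonal for the uniform measure on $\mathcal C$, so
$$\sum_{t=0}^{N-1}\|\chi_{t+1}-\chi_t\|_2^2\le1.$$

Let $e_t=E_\varphi\big|E_C\,\varphi(C)(\chi-\chi_t)(C)\big|$, where $\varphi$ is a fresh random line. The line $\varphi_{t+1}$ is independent of $\chi_t$ and constant on the classes defining $\chi_{t+1}$. Therefore
$$Ee_t=E\big|E_C\,\varphi_{t+1}(C)(\chi_{t+1}-\chi_t)(C)\big|\le E\|\chi_{t+1}-\chi_t\|_2 .$$
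Averaging over $t$ and using the Cauchy–Schwarz inequality gives $E\min_{t<N}e_t\le N^{-1/2}$. So with probability at least 1/2 some $t$ has $e_t\le h/(2K)$. Fix such a $t$.

In $E_G\,\Phi(G)\prod_r\chi(G_r)$, replace $\chi$ by $\chi_t$ one factor at a time. All factors have modulus at most 1. Hence step $r$ changes the expectation by at most the mean of $|E_C\,\varphi(C)(\chi-\chi_t)(C)|$ over the lines $\varphi$ with free argument $r$. The total change is at most $Ke_t\le h/2$, and so
$$(E_C|\chi_t(C)|)^K\ge h/2 .$$

On a class where $v$ has mean $p$, we have $|\chi_t|^2=1-4p(1-p)\sin^2(\theta/2)$. As $\sin(\theta/2)\ge\theta/\pi$, this gives
$$|\chi_t|\le1-\min(p,1-p)\,\theta^2/\pi^2.$$
Let $w$ take the more frequent value of $v$ on each class, and put $\epsilon=\Pr_C(w\ne v)$. Then $h/2\le\exp(-K\epsilon\theta^2/\pi^2)$, which is the required bound. The classes of all $N$ lines refine those of the first $t$, so $w$ has the required form. □

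### 4.3 The Algorithm

Let $\theta\in(0,\pi]$ be a multiple of $2\pi/Q$, and let $0<g\le1$. The algorithm LIST$(\theta,g)$ is the following.

1. Put $K=\lfloor g\sqrt\rho/(2\theta)\rfloor$ and $h=g/4$. If $K=0$, output an arbitrary assignment and stop.
2. Draw $\omega$ and the $N$ lines of Lemma 2. Evaluate each line on all of $\mathcal C$ and form the classes.
3. For each union $W$ of classes, output an assignment $Y_W$. For each variable, $Y_W$ makes true that one of its two literals which is the first literal of fewer clauses of $W$. Ties are broken arbitrarily.

Step 3 is a majority rule like that of [FK07], applied to the clauses believed to be falsified. Since $\Phi$ takes at most $Q$ values, there are at most $Q^N$ classes. The size of the list is thus bounded independently of $n$.

**Lemma 3.** *If $|E\,e^{i\theta(m(F)-A(F))}|\ge g$, then with probability at least $g/8$ the list contains an assignment at distance at most $\beta_0n$ from $X_F$, where*
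$$\beta_0=\frac{32\pi^2\ln(8/g)}{g\theta\sqrt\rho}.$$

**Proof.** If $K=0$, then $g\theta\sqrt\rho<2\pi^2$ and $\beta_0>1$, so there is nothing to prove. Otherwise $K\theta^2\ge g\theta\sqrt\rho/4$.

By (1), $E\Gamma\ge g/2$. As $\Gamma\le1$, we get $\Pr(\Gamma\ge g/4)\ge g/4$. By Lemma 2, with probability at least $g/8$ some union $W$ has an indicator $w$ with
$$\Pr_C\big(w(C)\ne v_{X_F}(C)\big)\le\beta_0/8. \tag{2}$$

For a literal $\ell$, let $\mathrm{err}(\ell)$ be the proportion of the clauses starting with $\ell$ on which $w\ne v_{X_F}$. Among these clauses, $X_F$ falsifies none if $\ell$ is true and a quarter if $\ell$ is false. So $Y_W$ can differ from $X_F$ at a variable $x$ only if $\mathrm{err}(x)+\mathrm{err}(\neg x)\ge1/4$. By (2), $\sum_\ell\mathrm{err}(\ell)\le2n\beta_0/8$. Hence there are at most $\beta_0n$ such variables. □

### 4.4 The Choice of θ

We now prove Theorem 1(a). Put $D=m(F)-A(F)$.

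In case (ii), take $Q=8\Delta$ and $\theta=\pi/(4\Delta)$. Then
$$E\cos\theta D\ge\tfrac34\cos\tfrac\pi4-\tfrac14>\tfrac14 .$$
Lemma 3 with $g=1/4$ gives $\beta_0=512\pi(\ln32)\Delta/\sqrt\rho\le\beta$.

In case (i), put $\theta_j=2\pi j/Q$, $g_j=|Ee^{i\theta_jD}|$ and $L=\ln(2e/\gamma)$. We have
$$\Pr(D\equiv0 \bmod Q)=\frac1Q\sum_{j=0}^{Q-1}Ee^{i\theta_jD}$$
and $g_j=g_{Q-j}$. It follows that $\sum_{1\le j\le Q/2}g_j\ge Q\gamma/2$.

The terms with $j\le Q\gamma/4$ contribute at most $Q\gamma/4$. Over the remaining indices, $\sum1/j\le1+\ln(2/\gamma)=L$. Hence some $j\le Q/2$ has $jg_j\ge Q\gamma/(4L)$, that is,
$$g_j\ge g:=\frac{\pi\gamma}{2L\theta_j}\ge\frac{\gamma}{2L}.$$
Then $\ln(8/g)\le\ln(16L/\gamma)\le3L$, and Lemma 3 gives $\beta_0\le192\pi L^2/(\gamma\sqrt\rho)\le\beta$.

The right index $j$ is not known to the algorithm. It runs LIST for every $1\le j\le Q/2$ whose value of $g$ is at most 1, and merges the lists. The success probability is at least $\gamma/(16L)$. This proves (a). □

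## 5 Proof of the Approximation Guarantee

### 5.1 A Greedy Correction

**Lemma 4.** *For fixed $\beta>0$, w.h.p. $F$ has both of the following properties.*

*1. For every set $U$ of at most $\beta n$ variables, at most $6\beta^2m+n$ clauses have two or more positions occupied by variables of $U$.*

*2. Whenever $\Pr_C(v_X\ne v_Y)\le\beta$, we have $m_X(F)-m_Y(F)\le3\sqrt{\beta mn}+3n$.*

**Proof.** For a fixed $U$, the number $S$ of such clauses is binomial with mean at most $3\beta^2m$. Thus $Ee^S\le e^{6\beta^2m}$, and the bound fails with probability at most $e^{-n}$. There are at most $2^n$ sets $U$.

For a fixed pair $X,Y$, the variable $Z=v_Y(C)-v_X(C)$ has values in $\{-1,0,1\}$ and mean zero. For $0<t\le1$ we get $Ee^{tZ}\le1+\beta(\cosh t-1)\le e^{\beta t^2}$. Therefore
$$\Pr\big(m_X(F)-m_Y(F)\ge\beta mt+2n/t\big)\le e^{-2n}.$$
Take $t=\min\{1,\sqrt{n/(\beta m)}\}$ and sum over the at most $4^n$ pairs. □

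For each $Y$ on the list, let $\delta_x$ be the change in the number of satisfied clauses when the variable $x$ alone is flipped. For each $d=0,\dots,n$, flip simultaneously the $d$ variables with the largest $\delta_x$. Let BASE be the algorithm which returns the best of all the assignments so obtained.

**Claim.** *Suppose that $F$ has the properties of Lemma 4 and that some $Y$ on the list is at distance $d\le\beta n$ from $X_F$. Then BASE falls short of $m(F)$ by at most*
$$\Lambda=4n+\min\{24\beta^2m,\ 3\sqrt{\beta mn}\}.$$

**Proof of the claim.** Write $Y^U$ for $Y$ with the set $U$ flipped. We compare $m_{Y^U}(F)-m_Y(F)$ with $\sum_{x\in U}\delta_x$ clause by clause.

A clause with at most one position in $U$ contributes equally to both. For any other clause the contributions differ by at most 2. Indeed, if $Y$ falsifies it, they are 1 and a number in $\{1,2,3\}$. If $Y$ satisfies it, both lie in $\{-1,0\}$. So for $|U|\le\beta n$ the two quantities differ by at most $2(6\beta^2m+n)$.

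Apply this to the set where $Y$ and $X_F$ differ, and to the greedy set of the same size $d$. The greedy set has at least as large a sum of the $\delta_x$. Its loss is therefore at most $24\beta^2m+4n$.

Next, a clause is falsified by $Y$ and satisfied by $X_F$ with probability at most $3(\beta/2)(1/4)$, and the same holds with the roles exchanged. Hence property 2 applies to $X_F$ and $Y$. Since $Y$ itself is a candidate, the loss is also at most $3\sqrt{\beta mn}+3n$. □

Let $f(F)$ be the probability, over its coins, that BASE has loss at most $\Lambda$ on $F$. By Theorem 1(a), Lemma 4 and the claim, $Ef\ge p$ for some constant $p>0$ and all large $n$.

### 5.2 Amplification

Let $\tilde F$ arise from $F$ by redrawing each clause independently with probability $\eta\in(0,1)$, and put $Tf(F)=E(f(\tilde F)\mid F)$. We use the reverse hypercontractive inequality of Mossel, Oleszkiewicz and Sen [MOS13], with exponents $\eta$ and 0. It states that on any finite product probability space, for every $f\ge0$,
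$$E\ln Tf\ \ge\ \eta^{-1}\ln Ef^{\eta}.$$

Take $\eta=1/\rho$. Our $f$ has values in $[0,1]$, so $f^\eta\ge f$ and $E(-\ln Tf)\le\rho\ln(1/p)$. By Markov's inequality,
$$\Pr\big(Tf(F)<1/n\big)\le\rho\ln(1/p)/\ln n\to0 .$$

The final algorithm draws $n^2$ independent copies of $\tilde F$ and runs BASE on each. It returns the output which is best for $F$. When $Tf(F)\ge1/n$, with probability at least $1-e^{-n}$ some run has loss at most $\Lambda$ on its own copy.

By the Chernoff bound, w.h.p. every copy differs from $F$ in at most $2n$ clauses. Then $|m_Y(F)-m_Y(\tilde F)|\le2n$ for all $Y$, so the loss on $F$ is at most $\Lambda+4n$. This proves Theorem 1(b). □

## 6 Other Densities

### 6.1 The Case of Arbitrary ρ

We prove Theorem 2. Write $F+C$ for $F$ with the clause $C$ appended, and put $B=B(F)$ and $x=|B|/(2n)\le1/2$. Then $m(F+C)=m(F)$ if all three literals of $C$ lie in $B$, and $m(F+C)=m(F)+1$ otherwise. This is a standard observation, cf. [P26, Remark 2.3].

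Call $A$ on $F+C$ for every $C\in\mathcal C$. Put $w(C)=1$ if the answer differs from the most frequent answer, and $w(C)=0$ otherwise. Let $s(\ell)$ be the mean of $w$ over the clauses starting with $\ell$. With $\tau=\eta^{2/3}$, we output
$$B'=\{\ell: s(\ell)\ge\tau\}.$$

Let $\epsilon$ be the proportion of wrong answers, so that $E\epsilon\le\eta$. Suppose first that $\epsilon<3/8$. Since $x^3\le1/8$, the most frequent answer is the parity of $m(F)+1$. Thus $w$ differs from the indicator of $B^3$ on a proportion $\epsilon$ of $\mathcal C$, and the mean of $|s(\ell)-x^2\mathbf 1_B(\ell)|$ over the literals is at most $\epsilon$.

A misclassified literal contributes at least $\tau$, unless it lies in $B$ and $x<\sqrt{2\tau}$. Hence
$$|B'\triangle B|/(2n)\le3\epsilon/\tau+\sqrt{2\tau}.$$
For $\epsilon\ge3/8$ this inequality is trivial. Taking expectations gives $E|B'\triangle B|\le9\eta^{1/3}n$.

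Finally, if $X_{F+C}$ falsifies $C$, then $m(F+C)=m(F)$. By the symmetry of the clauses,
$$Ex^3\ \ge\ 1-\frac{E\,m(F+C)}{m+1}.$$
At any fixed density above the satisfiability threshold, w.h.p. every assignment falsifies $\Omega(n)$ clauses. (See [P26, Theorem 1.1], where the case of 3SAT is attributed to OpenAI. The threshold is $4.2667\ldots$ [AV26].) So $E|B|=\Omega(n)$. □

### 6.2 The Case of Very High ρ

We prove Theorem 3. We use the theorem of Goldreich and Levin [GL89] in the following form. Given query access to $\psi:\{0,1\}^K\to\{\pm1\}$, one can produce in time polynomial in $K$ and $n$ a list which, with probability at least $1-1/n$, contains every $d\in\{0,1\}^K$ whose Fourier coefficient satisfies $|\hat\psi(d)|\ge1/n$.

Take $\theta=\pi$ and $K=\lceil8n\ln n\rceil$. We may assume $K\le m$, since otherwise the assertion is empty. By (1), $E\Gamma\ge2\gamma-\pi K/\sqrt\rho$.

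Draw all of $G$ except the signs $z\in\{0,1\}^K$ of the first literals, and regard $\Phi$ as a function $\psi$ of $z$. Let $d_r=1$ if the last two literals of $G_r$ are both false under $X_F$, and $d_r=0$ otherwise. Then
$$\sum_r v_{X_F}(G_r)\equiv\sum_r d_rz_r+\text{const}\pmod2,$$
and so $E|\hat\psi(d)|\ge E\Gamma$. It follows that $d$ is on the Goldreich–Levin list with probability at least $E\Gamma-2/n$.

For each $d'$ on the list, form an assignment by making false the second literal of every $G_r$ with $d'_r=1$. Conflicts and unassigned variables are settled arbitrarily. Return the assignment which is best for $F$.

A given literal which is false under $X_F$ is the second literal of $G_r$, with $d_r=1$, with probability $1/(4n)$. So with probability at least $1-ne^{-K/(4n)}\ge1-1/n$, the vector $d$ yields exactly $X_F$. The success probability is therefore at least $2\gamma-\pi K/\sqrt\rho-3/n$.

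The converse in the last assertion is immediate, as an optimal assignment gives $m(F)$. □

## 7 Other Predicates

Replace the clauses by a fixed Boolean predicate applied to $k$ independent uniform literals. The definitions of Section 2 carry over.

**Theorem 4.** *For every such predicate, under either hypothesis of Theorem 1 and with the same $\beta$, a polynomial time algorithm finds w.h.p. an assignment $X$ with $m(F)-m_X(F)\le8n+3\sqrt{\beta mn}$.*

**Proof.** The mean of $v_X$ is still the same for all $X$. Hence Lemmas 1 and 2, inequality (2), Section 4.4 and property 2 of Lemma 4 hold with the same proofs.

Only step 3 of LIST has to change. For fixed $k$ and $\epsilon$, the scheme of Arora, Karger and Karpinski [AKK99] finds in polynomial time an assignment within $\epsilon n^k$ of the optimum of a Boolean constraint problem of arity $k$ with boundedly many constraints on each tuple of variables. We apply it to the constraints $v_Y(C)=w(C)$, $C\in\mathcal C$, and obtain a $Y$ which minimizes $\Pr_C(v_Y\ne w)$ to within $\beta/8$.

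If $w$ satisfies (2), then $\Pr_C(v_Y\ne v_{X_F})\le3\beta/8$. We omit the greedy correction and conclude by property 2 and Section 5.2. □

For MAX-4XOR at large density, local algorithms provably lose a fixed fraction of the optimal gain over a random assignment [CGPR19, JMSS23]. If all polynomial time algorithms do, then by Theorem 4 there is no $(Q,\gamma)$-predictor for that problem with $\gamma\ge C\ln^2\rho/\sqrt\rho$, for a suitable constant $C$ and all large $\rho$.

## 8 Further Research

We do not know whether an exact value algorithm yields ratio $1+\varepsilon$ for every $\varepsilon>0$ at one fixed density. The obstacle is the set of variables outside the backbone, for which our queries do not single out a consistent choice of values.

A second question concerns the accuracy. An estimate of $m(F)$ within a small multiple of $\sqrt\rho$ reveals a nearly optimal assignment. The mean $Em(F)$ is accurate to $O(\sqrt{\rho n})$ and reveals nothing. It remains open where between these two errors a value algorithm stops being useful for search.
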